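\documentclass[twoside,11pt]{article}

\usepackage{fullpage,times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LOCAL}{\mathrm{LOCAL}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\AD}{AD$^3$}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf A Convergence Dichotomy for\\ Dual Decomposition with Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual decomposition algorithms such as \AD{} are often run on factor graphs with hard constraints. Their iteration bounds, however, involve the norm of an optimal dual vector, which is poorly understood in that setting. We determine which constraints lead to polynomially many iterations. For constraint languages over any finite label set that admit evidence and are closed under conjunction and existential quantification, the boundary is exactly the one between tractable and NP-complete constraint satisfaction. For a tractable language, on graphs of size $N$ with factors of bounded degree and arbitrary bounded scores, \AD{} certifies an $\epsilon$-optimal point of the local polytope in $O(N^3/\epsilon)$ iterations. This follows a pruning stage that itself consists of $O(N^4)$ iterations of \AD{}. For every other language, \AD{} needs $2^{\Omega(N)}$ iterations for constant accuracy, whatever its penalty constant, on graphs that have a tight relaxation and nothing to prune. The upper bound rests on a new characterization of tractability: a language is tractable if and only if every real linear identity satisfied by one of its relations is a sum of identities in two variables.
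\end{abstract}

\section{Introduction}

Structured prediction models commonly combine learned scores with hard constraints, which may encode domain knowledge, logical rules, or the checks of a code. Finding the \emph{maximum a posteriori} (MAP) labeling of such a model is NP-hard. A standard remedy is to solve its linear programming relaxation (LP-MAP) by \emph{dual decomposition} \citep{Komodakis2007}, in which each factor solves a small problem of its own and Lagrange multipliers drive the factors toward agreement.

The \AD{} algorithm of \citet{Martins2012} was designed with hard constraints in mind. It applies the alternating directions method of multipliers (ADMM) to LP-MAP, and it has fast subroutines for factors written in first-order logic. Its authors showed that the dual objective is $\epsilon$-accurate after $O(C/\epsilon)$ iterations, and they left primal bounds as an open problem. The constant $C$ grows with $\|\lambda^*\|^2$, where $\lambda^*$ is an optimal dual vector. When all log-potentials are finite, $\|\lambda^*\|$ can be bounded in terms of their range. With hard constraints that range is infinite, and the bound does not tell us whether the algorithm is polynomial or exponential in the size of the graph.

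In this paper, we show that both behaviors occur, and we locate the boundary between them. There is no evident reason for this boundary to involve computational complexity, since the relaxation is a linear program whatever the constraints are. Nevertheless, it coincides with the boundary in the dichotomy theorem for constraint satisfaction problems \citep{Bulatov2017,Zhuk2020}. The constraints on which \AD{} converges polynomially are exactly those whose satisfiability is tractable. The scores play no role in the classification, so MAP inference itself may be NP-hard on either side.

Our main contributions are:
\begin{itemize}
\item We prove that, for every tractable constraint language, \AD{} reaches a duality gap of $\epsilon$ in $O(N^3/\epsilon)$ iterations once impossible configurations have been pruned. The gap is measured against an exactly feasible primal point, and the exponent does not depend on the language. The pruning can be done by \AD{} itself.
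\item We prove that every other language contains a single relation of arity four on which \AD{} needs exponentially many iterations, for every value of its penalty constant.
\item We show that the linear identities of a tractable relation are generated by identities in two variables, and that this property characterizes tractability. As a result, the agreement constraints of LP-MAP split, after a change of basis, into independent equality constraints along the edges of a graph.
\end{itemize}
None of these results uses a complexity assumption.

The paper is organized as follows. Section~\ref{sec:background} reviews LP-MAP, \AD{} and constraint languages, and Section~\ref{sec:dichotomy} states the dichotomy. Section~\ref{sec:linear} develops the linear algebra of tractable factors, which Section~\ref{sec:upper} turns into iteration bounds. The exponential lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:consequences} gives consequences for logic factors and exact inference, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusions} concludes.

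\section{Background}\label{sec:background}

\subsection{Factor Graphs with Hard Constraints}

Fix a finite set $D$ of labels, and let $d:=|D|$. Each variable $i$ of a factor graph has a label set $\Y_i\subseteq D$. Each factor $\alpha$ has a nonempty list $\mathcal N(\alpha)$ of distinct variables, whose length is its \emph{degree}, a nonempty \emph{acceptance set}
\[
\A_\alpha\subseteq\prod_{i\in\mathcal N(\alpha)}\Y_i ,
\]
and scores $\theta_\alpha:\A_\alpha\to[-1,1]$. A soft factor is one that accepts every configuration. We assume that each variable belongs to some factor, and we absorb unary scores into the factors. The set of edges $(i,\alpha)$ is denoted by $\E$, and the \emph{size} of the graph is $N:=\sum_\alpha|\A_\alpha|$. If all factors have degree at most $k$, then $|\E|\le kN$.

A labeling $y$ is \emph{feasible} if $y_\alpha\in\A_\alpha$ for all $\alpha$. The MAP problem is to maximize $\sum_\alpha\theta_\alpha(y_\alpha)$ over feasible labelings.

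\begin{definition}
A graph is \emph{arc consistent} if, for every edge $(i,\alpha)$, the set $\A_\alpha$ projects onto $\Y_i$. It is \emph{reduced} if every label of every variable, and every accepted configuration of every factor, occurs in some feasible labeling.
\end{definition}

\subsection{LP-MAP and \AD{}}

Let $\X$ be the set of vectors $q=(q_\alpha)_\alpha$ in which each $q_\alpha$ is a probability distribution on $\A_\alpha$. Write $M_{i\alpha}q_\alpha\in\R^{\Y_i}$ for the marginal of $q_\alpha$ on variable $i$, and $Mq$ for the stack of these marginals over all edges. In the space of such stacks, let
\[
\Lambda:=\Big\{\lambda \;\Big|\; \textstyle\sum_{\alpha:(i,\alpha)\in\E}\lambda_{i\alpha}=0\text{ for all }i\Big\},
\]
and let $\Pi$ be the orthogonal projection onto $\Lambda$. We define the \emph{consensus} and the \emph{residual} of $q$ as
\[
p(q):=(I-\Pi)Mq,\qquad r(q):=\Pi Mq .
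\]
On every edge at variable $i$, the vector $p(q)$ holds the average $p_i(q)$ of the marginals on $i$. Thus $r_{i\alpha}(q)=M_{i\alpha}q_\alpha-p_i(q)$. The local polytope is $\LOCAL:=\{q\in\X\mid r(q)=0\}$, and the relaxation is
\begin{equation}
\boxed{\ \textbf{LP-MAP:}\qquad \LP:=\max\{\theta^\top q\mid q\in\LOCAL\}.\ }
\end{equation}
For $\lambda\in\Lambda$, the Lagrangian and the dual objective are
\[
L(q,\lambda):=\theta^\top q+\lambda^\top Mq=\theta^\top q+\lambda^\top r(q),\qquad g(\lambda):=\max_{q\in\X}L(q,\lambda).
\]
Every value $g(\lambda)$ is an upper bound on $\LP$, hence on the MAP score.

Given a penalty constant $\eta>0$, \AD{} starts from $\lambda^0=0$ and from the vector $p^0$ of uniform distributions on the sets $\Y_i$. It then iterates
\begin{equation}\label{eq:ad3}
q^{t+1}\in\arg\max_{q\in\X}\Big\{L(q,\lambda^t)-\frac\eta2\|Mq-p^t\|^2\Big\},\qquad
p^{t+1}=p(q^{t+1}),\qquad
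\lambda^{t+1}=\lambda^t-\eta\,r(q^{t+1}).
\end{equation}
The maximization separates over the factors. Norms without a subscript are Euclidean. We write $\bar q$ and $\bar\lambda$ for the averages of iterates $1,\dots,T$.

The only convergence property we need is the following form of the ergodic bound for ADMM \citep{He2012,Wang2012}. It holds even if $\LOCAL$ is empty, and Appendix~\ref{app:admm} contains a short proof.

\begin{proposition}[Ergodic bound]\label{prop:ergodic}
For every $\lambda\in\Lambda$,
\[
g(\bar\lambda)-L(\bar q,\lambda)\le\frac{1}{2T}\Big(\eta|\E|+\frac{\|\lambda\|^2}{\eta}\Big).
\]
\end{proposition}

\subsection{Constraint Languages}

Two routine operations on a graphical model are merging factors and eliminating variables. On acceptance sets, they act as conjunction and existential quantification. A third operation is clamping a variable to an observed label. We consider families of constraints that are stable under all three.

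\begin{definition}[Language]
A \emph{language} is a set $\Gamma$ of relations on $D$ that contains equality and all unary relations $\{a\}$, and that contains every relation definable from its members by conjunction and existential quantification. A graph is \emph{over} $\Gamma$ if all its sets $\Y_i$ and $\A_\alpha$ belong to $\Gamma$.
\end{definition}

Note that soft factors are allowed over every language.

A relation is \emph{invariant} under an operation $f:D^m\to D$ if applying $f$ coordinatewise to any $m$ of its tuples gives one of its tuples. A \emph{polymorphism} of $\Gamma$ is an operation under which all its relations are invariant. Since $\Gamma$ contains the relations $\{a\}$, every polymorphism is \emph{idempotent}, that is, $f(a,\dots,a)=a$. An operation $c:D^\ell\to D$ is \emph{cyclic} if $c(a_1,a_2,\dots,a_\ell)=c(a_2,\dots,a_\ell,a_1)$ for all arguments. We rely on the following known alternative.

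\begin{proposition}[\citealp{Bulatov2001,Barto2012}]\label{prop:alternative}
For every language $\Gamma$, exactly one of the following holds.
\begin{itemize}
\item[(T)] $\Gamma$ has a cyclic polymorphism of prime arity.
\item[(H)] There are a set $B\subseteq D$ and a surjection $b:B\to\{0,1\}$ such that, for every nonempty relation $R\subseteq\{0,1\}^m$, the relation $\{y\in B^m\mid(b(y_1),\dots,b(y_m))\in R\}$ belongs to $\Gamma$.
\end{itemize}
\end{proposition}

In more detail, \citet{Barto2012} prove that a finite idempotent algebra with a Taylor term has cyclic terms of every prime arity larger than its size. \citet{Bulatov2001} prove that, without a Taylor term, some subalgebra has a two-element quotient on which all operations are projections. The relations in (H) are then invariant under all polymorphisms, so they belong to $\Gamma$ \citep{Geiger1968}. See \citet{Barto2017} for a survey.

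We call $\Gamma$ \emph{tractable} in case (T). In that case, satisfiability is decidable in polynomial time for every finite subset of $\Gamma$ \citep{Bulatov2017,Zhuk2020}. In case (H), it is NP-complete for some finite subset. The algorithms of Bulatov and Zhuk are not used below.

\section{The Dichotomy}\label{sec:dichotomy}

\begin{theorem}[Convergence dichotomy]\label{thm:main}
Let $\Gamma$ be a language.
\begin{enumerate}
\item Suppose that $\Gamma$ is tractable, and fix $k$. Consider a graph over $\Gamma$ of size $N$, with factors of degree at most $k$ and arbitrary scores in $[-1,1]$.
\begin{enumerate}
\item If the graph is reduced, then after $T$ iterations of \AD{} with $\eta=N^2$ there is a point $\tilde q\in\LOCAL$ such that
\begin{equation}\label{eq:mainrate}
0\le g(\bar\lambda)-\theta^\top\tilde q=O(N^3/T),\qquad \|\tilde q-\bar q\|_\infty=O(N^2/T).
\end{equation}
\item For an arbitrary graph, there is a pruning procedure consisting of $O(N^4)$ iterations of \AD{}, independent of the scores. It either shows that no labeling is feasible, or deletes labels and configurations that occur in no feasible labeling. In the second case \eqref{eq:mainrate} holds on the pruned graph, and $\tilde q$ can be computed from $\bar q$ with $O(N)$ arithmetic operations.
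\end{enumerate}
The hidden constants depend only on $\Gamma$ and $k$.

\item Suppose that $\Gamma$ is not tractable. Then there is a relation $Q\in\Gamma$ of arity four with the following property. For every $n\ge1$ there is a reduced graph over $\Gamma$, with $4n+4$ variables and $4n+1$ factors of acceptance set $Q$, whose MAP and LP-MAP values are both $0$, and on which \AD{} satisfies
\[
g(\lambda^T)\ge1\quad\text{and}\quad g(\bar\lambda)\ge1\qquad\text{for all }\eta>0\text{ and all }T\le 3^n/\sqrt{8d}.
\]
\end{enumerate}
\end{theorem}

Pruning preserves the MAP problem and can only tighten its relaxation. Part~1 therefore yields, in $O(N^4+N^3/\epsilon)$ iterations, an upper bound on the MAP score that exceeds the original LP-MAP value by at most $\epsilon$. Two features of the statement deserve comment.

\paragraph{Pruning is needed.}
Take binary variables $u_j,v_j$ for $0\le j\le n$, the evidence $u_0=v_0=1$, and the Horn clauses $u_j\wedge v_j\Rightarrow u_{j+1}$ and $u_j\wedge v_j\Rightarrow v_{j+1}$. Give score $1$ to $u_n=0$. The language is tractable, and $\LP=0$. However, the marginals that give $u_j=0$ and $v_j=0$ probability $2^{j-n}$ are realizable in every clause, and they miss the evidence by only $2^{-n}$. Hence $g(\lambda)\ge1-O(2^{-n})\|\lambda\|$. This type of example is familiar from the study of almost satisfiable Horn formulas \citep{Guruswami2012}.

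\paragraph{Closure is needed.}
Part~2 concerns a language, and not every set of relations that generates it. For instance, a clause with three literals has a full-dimensional marginal polytope, with the point $(\frac12,\frac12,\frac12)$ in its interior. A graph consisting only of such clauses therefore satisfies the conclusion of Proposition~\ref{prop:repair} below and has a suitable interior point, so the proof of \eqref{eq:mainrate} applies to it. The slow relation $Q$ appears once clauses are merged into larger factors.

\section{The Linear Algebra of Tractable Factors}\label{sec:linear}

Throughout this section and the next, $c$ is an idempotent cyclic operation of prime arity $\ell$. By an \emph{algebra} we mean a nonempty finite set $A$ equipped with such an operation. Every nonempty $c$-invariant relation is an algebra, with $c$ applied coordinatewise.

A \emph{congruence} of $A$ is an equivalence relation $\sigma$ such that the class of $c(a_1,\dots,a_\ell)$ depends only on the classes of its arguments. The quotient $A/\sigma$ is again an algebra. Let $F_\sigma\subseteq\R^A$ be the space of functions that are constant on the classes of $\sigma$. For congruences $\sigma$ and $\tau$, the equivalence relation $\sigma\vee\tau$ that they generate is a congruence, and $F_\sigma\cap F_\tau=F_{\sigma\vee\tau}$.

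\subsection{A Distributive Law}

The following law fails for arbitrary equivalence relations, already on a set with three elements. It is the only place where we use cyclicity.

\begin{proposition}[Distributivity]\label{prop:distributive}
For all congruences $\sigma,\tau_1,\dots,\tau_m$ of an algebra $A$,
\[
F_\sigma\cap(F_{\tau_1}+\dots+F_{\tau_m})=F_{\sigma\vee\tau_1}+\dots+F_{\sigma\vee\tau_m}.
\]
\end{proposition}

\begin{proof}
Let $(e_a)_{a\in A}$ be the standard basis of $\Q^A$, and extend $c$ multilinearly:
\[
c(\xi_1,\dots,\xi_\ell):=\sum_{a_1,\dots,a_\ell\in A}\xi_1(a_1)\cdots\xi_\ell(a_\ell)\,e_{c(a_1,\dots,a_\ell)}.
\]
Since $\ell$ is prime, rotation partitions the nonconstant tuples $(a_1,\dots,a_\ell)$ into orbits of size $\ell$. When $\xi_1=\dots=\xi_\ell=\xi$, all tuples in an orbit contribute the same term. Idempotence and Fermat's little theorem then give
\begin{equation}\label{eq:fermat}
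c(\xi,\dots,\xi)\equiv\sum_{a\in A}\xi(a)^\ell e_a\equiv\xi\pmod{\ell}\qquad\text{for all }\xi\in\Z^A.
\end{equation}

Call a subspace $J\subseteq\Q^A$ an \emph{ideal} if $c(\xi_1,\dots,\xi_\ell)\in J$ whenever at least one argument lies in $J$. Sums and intersections of ideals are ideals. We claim that the lattice of ideals is distributive. Given ideals $J_0,J_1,J_2$, put
\[
U:=J_0\cap(J_1+J_2),\qquad U':=(J_0\cap J_1)+(J_0\cap J_2)\subseteq U.
\]
Every $\xi\in U$ can be written as $\xi_1+\xi_2$ with $\xi_1\in J_1$ and $\xi_2\in J_2$. Since $\xi\in J_0$ and $\ell\ge2$,
\begin{equation}\label{eq:power}
c(\xi,\xi,\dots,\xi)=c(\xi_1,\xi,\dots,\xi)+c(\xi_2,\xi,\dots,\xi)\in U'.
\end{equation}

Suppose that $U'\ne U$. Choose a linear functional $\varphi:\Q^A\to\Q$ that vanishes on $U'$ but not on $U$. The image $\varphi(U\cap\Z^A)$ is a nonzero finitely generated subgroup of $\Q$, so we may scale $\varphi$ to make it equal to $\Z$. Pick $\xi\in U\cap\Z^A$ with $\varphi(\xi)=1$, and let
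\[
\zeta:=\big(\xi-c(\xi,\dots,\xi)\big)/\ell .
\]
By \eqref{eq:fermat} and \eqref{eq:power}, we have $\zeta\in U\cap\Z^A$ and $\varphi(\zeta)=1/\ell$. This is a contradiction, which proves the claim.

For a congruence $\sigma$, let $K_\sigma\subseteq\Q^A$ consist of the vectors that sum to zero on each class. It is the kernel of the linear map $\Q^A\to\Q^{A/\sigma}$ induced by the quotient map. That map commutes with $c$, so $K_\sigma$ is an ideal. In a distributive lattice each of the two operations distributes over the other, and therefore
\[
K_\sigma+\bigcap_jK_{\tau_j}=\bigcap_j\,(K_\sigma+K_{\tau_j}).
\]
Extend scalars to $\R$ and take orthogonal complements. The complement of $K_\sigma$ is $F_\sigma$, and the result follows.
\end{proof}

Proposition~\ref{prop:distributive} leads to a characterization of tractability that does not mention polymorphisms. Let $R$ be a relation of arity $m$. A \emph{linear identity} of $R$ is a tuple $(f_1,\dots,f_m)$ of real functions, with $f_j$ defined on the $j$th projection of $R$, such that
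\[
f_1(y_1)+\dots+f_m(y_m)=0\qquad\text{for all }y\in R.
\]
It is \emph{pairwise} if at most two of the functions are nonzero.

\begin{corollary}\label{cor:identities}
A language is tractable if and only if every linear identity of each of its relations is a sum of pairwise identities of that relation.
\end{corollary}

\begin{proof}
Let $R$ be a nonempty relation of a tractable language, viewed as an algebra. Let $\sigma_j$ be the congruence that identifies tuples with equal $j$th coordinates, and regard $f_j$ as an element of $F_{\sigma_j}$. Then $f_1\in F_{\sigma_1}\cap\sum_{j>1}F_{\sigma_j}$. By Proposition~\ref{prop:distributive}, $f_1=\sum_{j>1}h_j$ with $h_j\in F_{\sigma_1}\cap F_{\sigma_j}$. Placing $h_j$ at position $1$ and $-h_j$ at position $j$ gives a pairwise identity. Subtracting all of these makes $f_1$ zero, and we continue with $f_2$, and so on.

In case (H), the language contains
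\begin{equation}\label{eq:Q}
Q:=\{y\in B^4\mid b(y_1)+b(y_2)=b(y_3)+b(y_4)\}.
\end{equation}
Every projection of $Q$ onto two coordinates equals $B^2$, so its pairwise identities consist of constant functions. The identity $(b,b,-b,-b)$ is not a sum of these.
\end{proof}

\subsection{A Change of Basis}

For an algebra $A$, define $W(A)$ as the orthogonal complement in $\R^A$ of $\sum_\sigma F_\sigma$, where $\sigma$ ranges over all congruences other than equality. If $|A|=1$, this gives $W(A)=\R$. An isomorphism of algebras permutes coordinates, and so it induces an isometry between their spaces $W$.

The congruences of $A/\sigma$ correspond to the congruences $\tau\supseteq\sigma$ of $A$. Identifying $\R^{A/\sigma}$ with $F_\sigma$, we thus have
\begin{equation}\label{eq:complement}
F_\sigma=W(A/\sigma)\oplus\sum_{\tau\supsetneq\sigma}F_\tau .
\end{equation}
For $\xi\in\R^A$, let $\xi/\sigma\in\R^{A/\sigma}$ be the vector of sums of $\xi$ over the classes of $\sigma$. Let $\widehat\xi(\sigma)$ be the orthogonal projection of $\xi/\sigma$ onto $W(A/\sigma)$. If $\sigma$ has a single class, $\widehat\xi(\sigma)$ is the total mass of $\xi$.

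\begin{proposition}[Independent coordinates]\label{prop:transform}
The map $\xi\mapsto(\widehat\xi(\sigma))_\sigma$ is a linear bijection from $\R^A$ to $\prod_\sigma W(A/\sigma)$, where $\sigma$ ranges over all congruences of $A$.
\end{proposition}

\begin{proof}
By \eqref{eq:complement} and induction from coarse to fine congruences, the subspaces $W(A/\sigma)$ span $\R^A$. If all $\widehat\xi(\sigma)$ vanish, then $\xi$ is orthogonal to all these subspaces, and so $\xi=0$. The map is therefore injective. To match dimensions, it remains to show that the sum of the subspaces is direct.

Suppose that $\sum_\sigma w_\sigma=0$, with $w_\sigma\in W(A/\sigma)$ not all zero. Choose $\sigma$ minimal under inclusion with $w_\sigma\ne0$, and let $\tau_1,\dots,\tau_m$ index the other nonzero terms. No $\tau_j$ is contained in $\sigma$, so $\sigma\vee\tau_j\supsetneq\sigma$. By Proposition~\ref{prop:distributive},
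\[
w_\sigma\in F_\sigma\cap\sum_jF_{\tau_j}=\sum_jF_{\sigma\vee\tau_j}\subseteq\sum_{\tau\supsetneq\sigma}F_\tau .
\]
This contradicts \eqref{eq:complement}.
\end{proof}

For abelian groups, this decomposition groups together the Fourier characters that have the same kernel. For semilattices, the analogous coordinates come from the M\"obius algebra \citep{Solomon1967}. Proposition~\ref{prop:transform} provides such coordinates for every tractable relation.

\subsection{Repairing the Agreement Constraints}

Call a graph \emph{$c$-invariant} if all its acceptance sets are $c$-invariant. We now show that, if negative entries are tolerated, a small residual can be removed by a small correction. The constant does not depend on the size of the graph.

\begin{proposition}[Linear repair]\label{prop:repair}
There is a constant $\kappa\ge1$, depending only on $c$ and $k$, with the following property. Consider an arc consistent, $c$-invariant graph with factors of degree at most $k$. For every $q\in\X$, there is a real vector $q'$ such that each $q'_\alpha$ has total mass one,
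\[
r(q')=0,\qquad\text{and}\qquad\|q'-q\|_\infty\le\kappa\,\|r(q)\|_1 .
\]
It can be computed with $O(N)$ arithmetic operations.
\end{proposition}

\begin{proof}
Each $\Y_i$ is a projection of an invariant relation, hence an algebra. Each coordinate projection $\pi_{i\alpha}:\A_\alpha\to\Y_i$ is a surjective homomorphism. Write $p_i:=p_i(q)$.

\emph{Step 1: an auxiliary graph.} Create a node $(i,\sigma)$ for every congruence $\sigma$ of $\Y_i$, carrying the vector $\widehat p_i(\sigma)$. Create a node $(\alpha,\tau)$ for every congruence $\tau$ of $\A_\alpha$, carrying $\widehat q_\alpha(\tau)$. Denote the vector at node $u$ by $x_u$.

For every $(i,\alpha)\in\E$ and every congruence $\sigma$ of $\Y_i$, let $\tau$ be the preimage of $\sigma$ under $\pi_{i\alpha}$. Join $u=(\alpha,\tau)$ to $v=(i,\sigma)$ by a link $e$. The projection induces an isomorphism $\A_\alpha/\tau\to\Y_i/\sigma$, and hence an isometry $U_e$ between the spaces $W$ of these two quotients. For every $\xi\in\R^{\A_\alpha}$,
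\begin{equation}\label{eq:commute}
\widehat{M_{i\alpha}\xi}\,(\sigma)=U_e\,\widehat\xi(\tau).
\end{equation}
Summing over classes does not increase the $\ell_1$ norm, and orthogonal projection does not increase the Euclidean norm. The discrepancy of the link therefore satisfies
\[
\|U_ex_u-x_v\|\le\|r_{i\alpha}(q)\|_1 .
\]
Each $\Y_i$ has at most $d^d$ congruences. So the discrepancies of all links add up to at most $\nu:=d^d\|r(q)\|_1$.

\emph{Step 2: removing the discrepancies.} Leave isolated nodes unchanged. In any other connected component, all quotients are isomorphic and have at most $d$ elements. Choose a root $o$ and a spanning tree of the component. Let $V_u$ be the composition of the isometries, or their inverses, along the tree path from $o$ to $u$. Then $\|x_u-V_ux_o\|\le\nu$.

For each link $e$ from $u$ to $v$, the map $h_e:=V_v^{-1}U_eV_u$ is induced by an automorphism of the quotient at $o$. Moreover,
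\[
\|h_ex_o-x_o\|\le\|V_ux_o-x_u\|+\|U_ex_u-x_v\|+\|x_v-V_vx_o\|\le3\nu .
\]
The maps $h_e$ generate a group $G$ of at most $d!$ isometries. Each of its elements is a product of fewer than $d!$ generators, and so it moves $x_o$ by at most $3\,d!\,\nu$. Put
\[
\bar x:=\frac1{|G|}\sum_{h\in G}hx_o,\qquad x'_u:=V_u\bar x .
\]
Then $U_ex'_u=V_vh_e\bar x=x'_v$ on every link, and $\|x'_u-x_u\|\le(3\,d!+1)\nu$ at every node. In a component of one-element quotients, all vectors equal $1$ and remain unchanged.

\emph{Step 3: transforming back.} By Proposition~\ref{prop:transform}, the new vectors are the coordinates of unique vectors $q'_\alpha$ and $p'_i$, each of total mass one. By \eqref{eq:commute}, $M_{i\alpha}q'_\alpha$ and $p'_i$ have the same coordinates, so they are equal. Hence $r(q')=0$.

There are only finitely many $c$-invariant relations of arity at most $k$. The inverse transforms therefore have bounded norm, which gives $\kappa$. The auxiliary graph has $O(N)$ nodes and links, and each is processed in constant time.
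\end{proof}

\section{Polynomial Convergence}\label{sec:upper}

Proposition~\ref{prop:repair} deals with the equality constraints of the local polytope. To restore non-negativity, we need a feasible point that stays away from the boundary.

\begin{definition}
An arc consistent graph of size at most $N$ is \emph{$N$-interior} if some $q^\circ\in\LOCAL$ satisfies $q^\circ_\alpha(y)\ge1/(2N)$ for all $\alpha$ and all $y\in\A_\alpha$.
\end{definition}

A reduced graph of size $N$ is $N$-interior. Indeed, choose one feasible labeling through each accepted configuration, and average the corresponding $N$ points of $\LOCAL$.

\subsection{Primal and Dual Rates}

The next proof mixes with an interior point, a classical device \citep{Robinson1975} that \citet{Meshi2012} applied to graphs with soft factors.

\begin{proposition}[Error bound]\label{prop:errorbound}
Consider an $N$-interior, $c$-invariant graph with factors of degree at most $k$, and let $H:=4\kappa N^2$. For every $q\in\X$ there is $\tilde q\in\LOCAL$ with
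\[
\|\tilde q-q\|_\infty\le4\kappa N\|r(q)\|_1,\qquad \theta^\top q\le\theta^\top\tilde q+H\|r(q)\|_1 .
\]
Moreover, some optimal dual vector satisfies $\|\lambda^*\|\le H\sqrt{dkN}$.
\end{proposition}

\begin{proof}
Let $\mu:=1/(2N)$ and $\delta:=\kappa\|r(q)\|_1$, and take $q'$ from Proposition~\ref{prop:repair}. Define
\[
\gamma:=\frac{\delta}{\mu+\delta},\qquad\tilde q:=(1-\gamma)q'+\gamma q^\circ .
\]
Every entry of $\tilde q$ is at least $-(1-\gamma)\delta+\gamma\mu=0$, so $\tilde q\in\LOCAL$. Also,
\[
\|\tilde q-q\|_\infty\le(1-\gamma)\delta+\gamma=\gamma(\mu+1)\le2\delta/\mu .
\]
This is the first inequality. The second follows from $\|\theta\|_1\le N$.

We have shown that $\max_{q\in\X}\{\theta^\top q-H\|r(q)\|_1\}=\LP$. By the minimax theorem, there is a vector $\lambda$ with $\|\lambda\|_\infty\le H$ and $\max_{q\in\X}\{\theta^\top q+\lambda^\top r(q)\}=\LP$. Since $r(q)\in\Lambda$, we may take $\lambda^*=\Pi\lambda$.
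\end{proof}

\begin{proposition}[Convergence rate]\label{prop:rate}
Under the assumptions of Proposition~\ref{prop:errorbound}, run \AD{} for $T$ iterations with any $\eta>0$. Let $\tilde q$ be the point that Proposition~\ref{prop:errorbound} associates with $\bar q$, and put
\[
\Delta:=\frac{kN}{2T}\Big(\eta+\frac{4dH^2}{\eta}\Big).
\]
Then $0\le g(\bar\lambda)-\theta^\top\tilde q\le\Delta$ and $\|\tilde q-\bar q\|_\infty\le\Delta/N$.
\end{proposition}

\begin{proof}
Let $\bar r:=r(\bar q)$ and $\lambda:=-2H\,\Pi\sign(\bar r)$. Then $\|\lambda\|^2\le4H^2d|\E|$, and
\[
L(\bar q,\lambda)=\theta^\top\bar q-2H\|\bar r\|_1\le\theta^\top\tilde q-H\|\bar r\|_1 .
\]
Proposition~\ref{prop:ergodic} now gives
\[
\big(g(\bar\lambda)-\theta^\top\tilde q\big)+H\|\bar r\|_1\le\Delta .
\]
Both terms on the left are non-negative, so each is at most $\Delta$. Finally, $\|\tilde q-\bar q\|_\infty\le(H/N)\|\bar r\|_1\le\Delta/N$.
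\end{proof}

With $\eta=N^2$ we have $\Delta=O(N^3/T)$, which proves part~1(a) of Theorem~\ref{thm:main}. Polynomial convergence does not depend on tuning the penalty: $\eta=1$ gives $\Delta=O(N^5/T)$.

\subsection{Pruning with \AD{}}

A graph over a tractable language could be reduced by repeated calls to a satisfiability algorithm. We now show that \AD{} alone can make it $N$-interior, which suffices.

Algorithm~\ref{alg:prune} \emph{probes} each configuration by clamping its factor and checking whether the residual can be made small. Probing with an exact LP solver is a known technique \citep{Ciardo2023}. At finite precision, the configurations that pass need not form an invariant relation. We therefore retain their \emph{closure}, which is the smallest $c$-invariant relation containing them. The operation $c$ is a table of constant size that depends only on the language.

\begin{algorithm}[t]
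\caption{Pruning by Probing}\label{alg:prune}
\begin{algorithmic}[1]
\STATE {\bfseries input:} a $c$-invariant graph of size $N$ with factors of degree at most $k$
\STATE set $\delta:=1/(4\kappa d^kN)$ and $T_0:=\lceil dkN/\delta\rceil$
\REPEAT
\FOR{{\bfseries each} factor $\alpha$ and {\bfseries each} $y\in\A_\alpha$}
\STATE run $T_0$ iterations of \AD{} with zero scores, $\eta=1$, and $\A_\alpha$ temporarily replaced by $\{y\}$
\STATE say that $y$ \emph{passes} if $\|r(\bar q)\|_1\le\delta$
\ENDFOR
\STATE replace every $\A_\alpha$ by the closure of its passing configurations
\STATE {\bfseries if} some $\A_\alpha$ is empty {\bfseries then return} ``infeasible''
\UNTIL{no acceptance set has changed}
\STATE remove from each $\Y_i$ the labels that occur in no accepted configuration
\STATE {\bfseries output:} the pruned graph
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Pruning]\label{prop:prune}
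Algorithm~\ref{alg:prune} performs $O(N^4)$ iterations of \AD{} and preserves every feasible labeling. If it outputs a graph, that graph is $c$-invariant and $N$-interior, and a point $q^\circ$ can be computed from the last round of probes.
\end{proposition}

\begin{proof}
The acceptance sets remain invariant, and so they can only shrink. There are thus at most $N+1$ rounds. Each round has at most $N$ probes of $T_0=O(N^2)$ iterations.

\emph{Feasible labelings survive.} Suppose that a labeling is feasible at the start of a round, and consider the probe of its configuration at $\alpha$. The clamped graph has a point with zero residual, so $g(\bar\lambda)\ge0$. Applying Proposition~\ref{prop:ergodic} with $\lambda=-\Pi\sign(r(\bar q))$ gives
\[
\|r(\bar q)\|_1\le\frac{(1+d)|\E|}{2T_0}\le\delta .
\]
The configuration therefore passes.

\emph{Every retained configuration has a witness.} Consider the last round, and fix $\alpha$ and $y\in\A_\alpha$. Let $y^1,\dots,y^m$ be the passing configurations of $\alpha$, where $m\le d^k$. Let $q^1,\dots,q^m\in\X$ be the averaged iterates of their probes. Since $y$ lies in the closure, $y=f(y^1,\dots,y^m)$ for some operation $f$ composed from $c$ and projections. All acceptance sets are invariant under $f$.

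For distributions $\mu_1,\dots,\mu_m$, write $f(\mu_1,\dots,\mu_m)$ for the law of $f$ applied to independent samples from them. Changing one argument at a time shows that
\begin{equation}\label{eq:lipschitz}
\|f(\mu_1,\dots,\mu_m)-f(\mu'_1,\dots,\mu'_m)\|_1\le\sum_j\|\mu_j-\mu'_j\|_1 .
\end{equation}
Define $q_\beta:=f(q^1_\beta,\dots,q^m_\beta)$ for every factor $\beta$. Then $q\in\X$ and $q_\alpha(y)=1$. Since $f$ acts coordinatewise, it commutes with marginalization. Setting $p_i^f:=f(p_i(q^1),\dots,p_i(q^m))$, we obtain from \eqref{eq:lipschitz}
\[
\sum_{(i,\beta)\in\E}\|M_{i\beta}q_\beta-p_i^f\|_1\le\sum_j\|r(q^j)\|_1\le m\delta .
\]
Replacing each $p_i^f$ by the average $p_i(q)$ at most doubles the left side. We have thus found a witness
\begin{equation}\label{eq:witness}
q\in\X\quad\text{with}\quad q_\alpha(y)=1\quad\text{and}\quad\|r(q)\|_1\le2d^k\delta=\frac1{2\kappa N}.
\end{equation}

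\emph{The output is $N$-interior.} Suppose that a label of variable $i$ occurred in some $y\in\A_\alpha$ but in no configuration of another factor $\beta$ at $i$. The witness for $y$ would then have $\|M_{i\alpha}q_\alpha-M_{i\beta}q_\beta\|_1=2$, contradicting \eqref{eq:witness}. So the output graph is arc consistent.

Now average the witnesses of all retained configurations. The result has all entries at least $1/N$, and its residual has $\ell_1$ norm at most $1/(2\kappa N)$. Proposition~\ref{prop:repair} removes the residual while changing each entry by at most $1/(2N)$. This gives $q^\circ$.
\end{proof}

Propositions~\ref{prop:rate} and~\ref{prop:prune} together prove part~1(b) of Theorem~\ref{thm:main}.

\section{An Exponential Lower Bound}\label{sec:lower}

We now assume case (H) of Proposition~\ref{prop:alternative}, and use the relation $Q$ from \eqref{eq:Q}. With $\chi:=(1,1,-1,-1)$, its defining equation is $\sum_h\chi_hb(y_h)=0$.

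The graph has variables $(j,h)$, for layers $j=0,\dots,n$ and positions $h=1,\dots,4$, all with label set $B$. Every factor has acceptance set $Q$. A \emph{base factor} is attached to layer $0$. For each $j<n$ and each $h$, one further factor is attached to the four variables of layer $j$, except that $(j+1,h)$ takes the place of $(j,h)$. The only nonzero scores are the unary scores $\chi_hb(\cdot)$ of the variables $(n,h)$. Each of these variables belongs to exactly one factor.

Any tuple of $Q$, copied to every layer, gives a feasible labeling. The graph is therefore reduced.

\begin{proposition}[Large multipliers]\label{prop:large}
The MAP and LP-MAP values of this graph are both $0$, and every $\lambda\in\Lambda$ satisfies
\[
g(\lambda)\ge2-\sqrt2\cdot3^{-n}\|\lambda\| .
\]
\end{proposition}

\begin{proof}
Given a point of $\LOCAL$, let $x_{j,h}$ be the expected value of $b$ at variable $(j,h)$, and put $z_j:=\sum_h\chi_hx_{j,h}$. The base factor forces $z_0=0$. The other factors force
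\begin{equation}\label{eq:layers}
z_j+\chi_h(x_{j+1,h}-x_{j,h})=0\qquad(j<n,\ h=1,\dots,4).
\end{equation}
Summing over $h$ gives $z_{j+1}=-3z_j$. The objective equals $z_n$, so it vanishes on $\LOCAL$. Since feasible labelings exist, both values are $0$.

Next, let $s_j:=\frac12(-3)^{j-n}$ and $x_{j,h}:=\frac12+\chi_hs_j\in[0,1]$. These numbers satisfy \eqref{eq:layers}, with $z_j=4s_j$ and $z_n=2$. Fix labels $a_0,a_1\in B$ with $b(a_0)=0$ and $b(a_1)=1$. Let $p$ give variable $(j,h)$ mass $x_{j,h}$ on $a_1$ and the remaining mass on $a_0$.

The polytope $\{x\in[0,1]^4\mid\chi^\top x=0\}$ has integral vertices. Hence every factor other than the base factor has a distribution $q_\alpha$ on $Q$ whose marginals agree with $p$. For the base factor, use the uniform distribution on the two tuples $(a_0,a_0,a_0,a_0)$ and $(a_1,a_1,a_1,a_1)$. The vector $Mq-p$ then has eight nonzero entries, each of absolute value $|s_0|=3^{-n}/2$. Since $\lambda^\top p=0$,
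\[
g(\lambda)\ge\theta^\top q+\lambda^\top(Mq-p)\ge2-\sqrt2\cdot3^{-n}\|\lambda\| .\qedhere
\]
\end{proof}

One might hope to reach such large multipliers quickly by choosing a large penalty. The next proposition rules this out.

\begin{proposition}[Slow growth]\label{prop:slow}
On this graph, the iterates of \AD{} satisfy $\|\lambda^T\|\le2\sqrt d\,T$ for every $\eta>0$.
\end{proposition}

\begin{proof}
The scores have the form $\theta=M^\top\theta'$, where $\theta'$ is supported on four edges and $\|\theta'\|\le2\sqrt d$. Let $P$ be the Euclidean projection onto the convex set $M\X$, and put $w^t:=p^t+\lambda^t/\eta$. The updates \eqref{eq:ad3} say that $Mq^{t+1}=u(w^t)$ and $w^{t+1}=\Psi(w^t)$, where
\[
u(w):=P(w+\theta'/\eta),\qquad\Psi(w):=(I-\Pi)u(w)+\Pi(w-u(w)).
\]
Consider two inputs that differ by $\partial w$, and let $\partial u$ and $\partial\Psi$ be the differences of their images. Projections are firmly nonexpansive, so
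\[
\|\partial\Psi\|^2\le\|\partial u\|^2+\|\partial w-\partial u\|^2\le\|\partial w\|^2 .
\]
Consequently, $\|w^T-w^0\|\le T\|w^1-w^0\|$.

The uniform distribution on the tuples $(a,a,a,a)\in Q$ has uniform marginals. Hence $w^0=p^0$ lies in $M\X$, and $\|u(w^0)-p^0\|\le\|\theta'\|/\eta$. Because $\Pi p^0=0$, we have $w^1-w^0=(I-2\Pi)(u(w^0)-p^0)$, and $I-2\Pi$ is an isometry. Therefore
\[
\|\lambda^T\|=\eta\|\Pi(w^T-w^0)\|\le T\|\theta'\| .\qedhere
\]
\end{proof}

The same bound holds for the average $\bar\lambda$. By Proposition~\ref{prop:large}, both $g(\lambda^T)$ and $g(\bar\lambda)$ are at least $2-\sqrt{8d}\,T\,3^{-n}$. This proves part~2 of Theorem~\ref{thm:main}.

Proposition~\ref{prop:large} does not depend on the algorithm. Any method that starts at zero and updates $\lambda$ by $-\eta_t\,r(q)$, with $q\in\X$, has $\|\lambda^T\|\le T\sqrt{|\E|}\max_t\eta_t$. This covers the projected subgradient method and \AD{} with an adaptive penalty. On our graph, such a method needs either exponentially many iterations or exponentially large steps.

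\section{Consequences}\label{sec:consequences}

\paragraph{Logic factors.}
For binary labels, the tractable languages are those contained in one of the four classes of \citet{Schaefer1978}. Part~1 of Theorem~\ref{thm:main} applies to graphs that combine arbitrary soft factors with bounded-degree constraints from any one of these classes:
\begin{itemize}
\item Horn relations, including the NAND, IMPLY and AND-with-output factors of \citet{Martins2012};
\item dual Horn relations, including their OR and OR-with-output factors;
\item relations definable by 2-CNF formulas, including at-most-one constraints with arbitrarily negated inputs;
\item systems of parity checks.
\end{itemize}
The one-hot XOR factor with three or more inputs lies in none of these classes. In fact, exponential multipliers arise from XOR factors alone. Take the graph of Section~\ref{sec:lower} with $B=\{0,1\}$ and apply the binarization of \citet{Martins2012}, which uses only XOR factors with possibly negated inputs and preserves the relaxation. The point built in Proposition~\ref{prop:large} violates only eight of the resulting XOR equations, each by $3^{-n}/2$. So we again have $\LP=0$ and $g(\lambda)\ge2-O(3^{-n})\|\lambda\|$.

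\paragraph{Tighter relaxations.}
Relaxations are commonly tightened by adding clusters of variables \citep{Sontag2008}. A cluster relaxation is the LP-MAP problem of a new graph. Its variables are the clusters, its labels are their locally feasible joint labelings, and its factors require nested clusters to agree. If the original constraints are $c$-invariant, then so are the new ones, with $c$ acting coordinatewise. For clusters of bounded size, the bounds of Section~\ref{sec:upper} therefore hold for the tightened graph, with the same exponents in its size.

\paragraph{Exact inference.}
\citet{Kolmogorov2015} characterized the finite sets of scored factor types for which the basic LP relaxation is exact on all instances. They are those with symmetric fractional polymorphisms of every arity. If evidence factors are included, any operation in the support of the binary fractional polymorphism is idempotent and cyclic of arity two, and it preserves all acceptance sets. Section~\ref{sec:upper} thus applies to every such set.

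With integer scores of magnitude at most $\omega$, pruning followed by $O(\omega N^3)$ iterations brings the upper bound within $\frac12$ of the MAP score, which determines that score. Clamping one variable at a time then recovers a MAP labeling. Hence \AD{} solves all these problems exactly, hard constraints included, in a number of iterations polynomial in $N$ and $\omega$.

\section{Related Work}\label{sec:related}

Our starting point is the dual rate of \citet{Martins2012}. For graphs whose log-potentials are all finite, \citet{Meshi2012} obtained primal rates for smoothed coordinate methods. In their setting, the equality constraints can be repaired one factor at a time, and the uniform distribution is an interior point. Propositions~\ref{prop:repair} and~\ref{prop:prune} replace these two facts when hard constraints are present.

Polynomial bounds for first-order LP methods are known for totally unimodular matrices \citep{Hinder2024}, and more generally in terms of circuit imbalance \citep{Cole2024}. They give linear convergence, but they do not cover our setting. \citet{Prusa2015} showed that local polytopes with three labels can represent arbitrary rational polytopes up to scale, so their circuit measures can be exponential even when all factors are soft. Their construction uses repeated scaling of marginals, as does Section~\ref{sec:lower}. The additional features of our lower bound are that the graph is reduced, the relaxation is tight, and the penalty is arbitrary.

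Constraint languages have also been classified by robust satisfiability, which asks for an almost satisfying labeling of an almost satisfiable instance. There the boundary is width one for the LP relaxation \citep{Kun2012} and, unless P${}={}$NP, bounded width for general algorithms \citep{Barto2016}. Our error bound concerns fractional points and allows polynomial dependence on $N$. Its boundary is different, since linear equations over finite fields fall on the good side. A further line of work asks when sum-of-squares relaxations have certificates of polynomial bit length \citep{Raghavendra2017,Mastrolilli2026}, whereas our iteration bounds need multipliers of polynomial magnitude.

The idea of letting polymorphisms act on distributions appears in \citet{Kun2009} and \citet{BrownCohen2016}. In Proposition~\ref{prop:distributive} they act on signed integer vectors instead. The congruence \eqref{eq:fermat} comes from the orbit-counting proof of Fermat's theorem, and step \eqref{eq:power} follows the classical argument that a ring whose ideals are all idempotent has a distributive ideal lattice. We are not aware of an earlier statement of Proposition~\ref{prop:distributive} or Corollary~\ref{cor:identities}, or of an earlier classification of constraint languages by the convergence of dual decomposition.

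\section{Conclusions}\label{sec:conclusions}

We classified constraint languages, over all finite label sets, by the number of iterations that \AD{} requires. After pruning, tractable languages admit polynomial primal and dual rates. All other languages require exponentially many iterations, even on reduced graphs with a tight relaxation. The difference comes from the linear identities of their relations. In a tractable language these identities only pass information between pairs of variables, while in any other language they can be chained to amplify a disagreement geometrically.

Several questions remain open. Our upper bound assumes factors of bounded degree, and it would be useful to know how it extends to large combinatorial factors. We have not tried to optimize the exponents, particularly that of the pruning stage. Finally, sets of factor types that are not closed under merging and elimination can converge polynomially for other reasons, as three-literal clauses do, and their classification is still to be found.

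\appendix

\section{Proof of Proposition~\ref{prop:ergodic}}\label{app:admm}

We specialize the argument of \citet{He2012} and \citet{Wang2012}. Fix $q\in\X$ and $\lambda\in\Lambda$, and write $q^+,p^+,\lambda^+$ for the iterates with index $t+1$. Since $Mq^+=p^++r(q^+)$,
\[
\lambda^t-\eta(Mq^+-p^t)=\lambda^+-\eta(p^+-p^t).
\]
The optimality condition for $q^+$ in \eqref{eq:ad3} therefore reads
\[
L(q,\lambda^+)-L(q^+,\lambda^+)\le\eta(p^+-p^t)^\top(Mq-Mq^+)=\eta(p^+-p^t)^\top(p(q)-p^+),
\]
where the equality holds because $p^+-p^t$ is orthogonal to $\Lambda$. In addition,
\[
L(q^+,\lambda^+)-L(q^+,\lambda)=(\lambda^+-\lambda)^\top r(q^+)=\eta^{-1}(\lambda^+-\lambda^t)^\top(\lambda-\lambda^+).
\]
Add these two relations, and use $2(y-x)^\top(z-y)\le\|z-x\|^2-\|z-y\|^2$. This gives
\[
L(q,\lambda^+)-L(q^+,\lambda)\le\frac\eta2\big(\|p(q)-p^t\|^2-\|p(q)-p^+\|^2\big)+\frac1{2\eta}\big(\|\lambda-\lambda^t\|^2-\|\lambda-\lambda^+\|^2\big).
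\]
Now sum over $t=0,\dots,T-1$ and divide by $T$. The right side telescopes, and $L$ is affine in each argument, so
\[
L(q,\bar\lambda)-L(\bar q,\lambda)\le\frac1{2T}\Big(\eta\|p(q)-p^0\|^2+\frac{\|\lambda\|^2}{\eta}\Big).
\]
Every probability vector is within distance $1$ of the uniform one, and hence $\|p(q)-p^0\|^2\le|\E|$. Maximizing over $q$ completes the proof.\qed

\end{document}
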